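# Incremental SVD in High Dimensions: Noise Lock-In and Sharp Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental SVD (iSVD) performs streaming PCA by keeping the top $r$ singular directions after each sample. It has no step size and is widely used, but the number of samples it needs in high dimensions has remained unknown. We determine this number in the spiked model $\mathcal N(0,I_d+\theta uu^\top)$. For every fixed $\theta>0$ and every rank $r<d$, it is $\Theta\big(d\,(d/r)^{1/(2\theta)}\big)$, whereas offline PCA needs $O(d)$ samples. For $\theta<1$, the error after $n$ samples then decays as $n^{-2\theta/(1+\theta)}$ rather than $1/n$. The cause resembles the mechanism that He et al. (2025) identified in GaLore: a greedy SVD can spend its whole rank on noise. In iSVD this happens even when the noise is isotropic. Finally, we show that averaging the discarded direction over random rotations brings the sample size down to $O(d\log^2 d)$ at rank one, still without a step size.

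## 1 Introduction

Principal component analysis (PCA) is a basic tool for dimension reduction. When the dimension $d$ is large, the $d\times d$ sample covariance may not fit in memory. Streaming methods avoid it by updating a low-rank summary one sample at a time.

One of the most widely used is the incremental SVD (Levy & Lindenbaum, 2000; Brand, 2002; Ross et al., 2008). It adds each sample to a rank-$r$ summary and truncates back to rank $r$. It uses $O(dr)$ memory, needs no tuning, and was the best performer in the comparison of Arora et al. (2012). Its theory lags behind that of Oja's algorithm, as noted by Mitliagkas et al. (2013) and Eftekhari et al. (2020).

### 1.1 Open questions and main results

The standard benchmark for streaming PCA is a single spike of strength $\theta$ in isotropic Gaussian noise. For fixed $\theta$, offline PCA finds the spike from $O(d)$ samples, and a tuned Oja's algorithm from $O(d\log d)$.

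> *Q1. Does iSVD find the spike from a nearly linear number of samples?*

It does **not**. Our motivation comes from memory-efficient training. He et al. (2025) showed that GaLore, which projects stochastic gradients onto their top singular vectors, can select only noise and so lose the signal. Their example needs anisotropic noise. We show that iSVD creates such anisotropy by itself, because noise accumulates in the directions it keeps and is erased elsewhere. The retained subspace stays nearly orthogonal to the spike until the sample size reaches the order of
$$n_*:=d\,(d/r)^{1/(2\theta)}.$$

> *Q2. How many samples, or how large a rank, does iSVD need?*

A constant multiple of $n_*$ suffices, so the lower bound is sharp at every rank. For $\theta<1$ we also determine the error beyond this threshold up to constants.

> *Q3. Can the delay be removed without introducing a step size?*

He et al. repair GaLore by replacing the greedy subspace with a uniformly random one. We analyze a similar replacement, applied in expectation to the direction that iSVD discards.

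**Contributions.**

- We bound the expected overlap between the spike and the whole retained subspace by $O((n/n_*)^{2\theta})$. This answers Q1 (Theorem 1).
- We prove recovery from $O(n_*)$ samples. For $\theta<1$, we show that the later error is of order $(n_*/n)^{2\theta/(1+\theta)}$. This answers Q2 (Theorems 2 and 3).
- We prove that the rotation-averaged update needs only $O(d\log^2d)$ samples at rank one. This answers Q3 (Theorem 4).

### 1.2 Related work

**Incremental SVD.** Arora et al. (2013) give a two-point distribution on orthogonal axes for which rank-one iSVD gets stuck with probability $5/9$. They attribute the failure to the orthogonality of the data. Failures on adversarially ordered streams are also known (Ghashami et al., 2016). For Gaussian data, the closest work is Eftekhari et al. (2020). They bound the reconstruction error of a block version within a factor of the optimum that is polynomial in the stream length. Their bound does not say when a spike is found. We know of no earlier superlinear lower bound for iSVD on Gaussian data.

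**Streaming PCA with a step size.** Finite-sample rates for Oja's algorithm were proved by Balsubramani et al. (2013), Jain et al. (2016), and Allen-Zhu & Li (2017). Recently, Dey (2026) located its phase transition in the spiked model at $n\asymp d\log d$, and Xu & Li (2026) obtained nearly minimax rates for subspaces. It is classical that a step size $c/t$ gives a slow polynomial rate when $c$ is too small (Chung, 1954). These results concern prescribed step sizes and do not cover iSVD.

### 1.3 Challenges in the analysis

**Data-dependent gains.** The movement of the subspace is controlled by $r$ random eigenvalues and by the discarded eigenvalue, which depends on the incoming sample. We observe that this dependence involves only absolute values of coordinates. The remaining signs are positively correlated, as in the inequality of Griffiths (1967), so the gains can be bounded term by term.

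**No spectral gap at the start.** Initially, a new sample is as large as the retained components, and perturbation expansions fail. We instead compare eigenvalues with those of a matrix random walk. This shows that a gap of order $\sqrt{dt}$ opens after $O(r+\log d)$ samples.

## 2 Preliminaries and assumptions

**iSVD algorithm.** Let $\Pi_r$ keep the $r$ largest eigenvalues of a positive semidefinite matrix and set the others to zero. For $1\le r<d$, iSVD computes
$$M_0=0,\qquad M_{t+1}=\Pi_r\big(M_t+x_{t+1}x_{t+1}^\top\big),$$
storing $M_t$ in factored form. Note that $M_t\preceq S_t:=\sum_{s\le t}x_sx_s^\top$.

**Assumption 1 (Spiked model).** The samples are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma=I_d+\theta uu^\top$, $\|u\|=1$, and $\theta>0$ is fixed.

**Accuracy measures.** Let $P_t$ project onto the range of $M_t$, and let $\hat u_t$ be a leading unit eigenvector of $M_t$. Define
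$$q_t=u^\top P_tu,\qquad \mathrm{err}_t=1-(u^\top\hat u_t)^2\ \ge\ 1-q_t .$$
A uniformly random $r$-dimensional subspace has expected overlap $r/d$ with $u$.

## 3 Noise lock-in of iSVD

**Insight behind the lock-in.** He et al. place large zero-mean noise on $r$ directions orthogonal to the gradient. The SVD ranks directions by magnitude, so it keeps those $r$ and drops the gradient.

In iSVD, the summary itself plays the role of this planted noise. Informally, the first samples fill it with nearly random directions. After $t\gg d$ steps, each retained direction has collected about $t$ units of noise energy, while every other direction holds none. The spike must therefore compete with eigenvalues of size $t$ that carry no signal. Its overlap grows by a factor of only about $1+2\theta/t$ per step. Starting from $r/d$ at time $d$, this predicts an overlap of $(r/d)(n/d)^{2\theta}$, and the next theorem proves this upper bound.

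**Theorem 1 (Noise lock-in).** Under Assumption 1, there is $C=C(\theta)$ such that for all $1\le r<d\le n$,
$$\mathbb E\,q_n\le C\,\frac rd\Big(\frac nd\Big)^{2\theta}=C\Big(\frac n{n_*}\Big)^{2\theta}.$$
For $n<d$, we have $\mathbb E\,q_n\le C(r+\log d)/d$.

**Remark 1.** The bound covers every estimator chosen from the retained subspace. For $\theta=1/4$ and bounded rank, iSVD needs order $d^3$ samples. A sample size of $d^{1+o(1)}$ requires $r=d^{1-o(1)}$, which is almost the memory of the full covariance.

## 4 Conditions for iSVD to recover the spike

**iSVD recovers the spike at the threshold.** The lock-in ends at the time that Theorem 1 suggests.

**Theorem 2 (Recovery).** Under Assumption 1, for every $\varepsilon>0$ there is $K=K(\theta,\varepsilon)$ such that for all $d\ge K$, $1\le r<d$ and $n\ge Kn_*$,
$$\mathbb E\,\mathrm{err}_n\le\varepsilon .$$

Theorems 1 and 2 place the recovery threshold at $\Theta(n_*)$, with no logarithmic gap.

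**iSVD remains slow after recovery.** For weak spikes, the early error is forgotten more slowly than sampling error decays.

**Theorem 3 (Exact rate).** Under Assumption 1, let $\theta<1$ and $\gamma=2\theta/(1+\theta)$. For every $\varepsilon>0$ there is $K=K(\theta,\varepsilon)$ such that for all $1\le r\le d/K$ and each $n\ge Kn_*$, with probability at least $1-\varepsilon$,
$$K^{-1}(n_*/n)^\gamma\le 1-q_n\le\mathrm{err}_n\le K(n_*/n)^\gamma .$$

**Remark 2.** In this regime, reaching a small error $\alpha$ takes order $d\,(d/r)^{1/(2\theta)}\alpha^{-(1+\theta)/(2\theta)}$ samples. Offline PCA needs $O(d/\alpha)$. Thus iSVD loses polynomially in both dimension and accuracy.

## 5 Rotation-averaged truncation

**The averaged update.** Take $r=1$ and write the eigendecomposition
$$M_t+x_{t+1}x_{t+1}^\top=\mu\,\hat u\hat u^\top+\delta\,vv^\top,\qquad\mu>\delta.$$
iSVD deletes the second term. Suppose instead that $v$ is replaced by a uniformly random unit vector orthogonal to $\hat u$. That term then has expectation $\delta(I-\hat u\hat u^\top)/(d-1)$, so noise accumulates outside the retained direction as well. Multiples of the identity do not affect eigenvectors and need not be stored. This gives
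$$M_1=x_1x_1^\top,\qquad M_{t+1}=\Big(\mu-\frac{\delta}{d-1}\Big)\hat u\hat u^\top.\tag{1}$$
Up to the weighting of past samples, this is the noise-subspace averaging of Karasalo (1986) and DeGroat (1992). Our contribution is its guarantee.

**Theorem 4 (Recovery with averaging).** Under Assumption 1, for every $\varepsilon>0$ there are $K$ and $d_0$, depending on $\theta$ and $\varepsilon$, such that update (1) satisfies $\mathbb E\,\mathrm{err}_n\le\varepsilon$ whenever $d\ge d_0$ and $Kd\log^2d\le n\le d^{5/4}$.

**Remark 3.** This sample size is one logarithm above that of a tuned Oja's algorithm. Update (1), however, uses no knowledge of the spike strength, the noise level, or the horizon.

## 6 Connections with other algorithms

**Connection with GaLore.** GaLore computes each SVD from a fresh gradient, so earlier noise is not stored. Accordingly, He et al. prove its convergence under isotropic noise, given an additional assumption on singular vectors. Theorem 1 shows that isotropy gives much weaker protection when each truncation feeds into the next.

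**Connection with Frequent Directions.** Frequent Directions (Ghashami et al., 2016) subtracts the whole discarded eigenvalue from the retained ones. iSVD subtracts nothing. Update (1) subtracts a $1/(d-1)$ fraction, which is about the noise energy that one direction gains per step.

## 7 Conclusion and limitations

In the spiked model, iSVD has recovery threshold $\Theta(d(d/r)^{1/(2\theta)})$. The delay comes from noise stored in the retained directions, and rotation averaging removes it up to logarithms. Our results assume one Gaussian spike and one sample per update, and the constants depend on $\theta$. Block updates are not covered, and Theorem 4 is proved only for rank one.

## A Theoretical proofs

### A.1 Notation and useful lemmas

The constants $c,C>0$ depend only on $\theta$ and may change between occurrences. We take $d$ large relative to all constants, since Theorem 1 is trivial for bounded $d$. Let $\mathcal F_t$ be generated by the first $t$ samples, let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and write $\Delta Y=Y_{t+1}-Y_t$. Set
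$$e_t=1-q_t,\qquad \bar q_t=\frac1t\sum_{s<t}q_s,\qquad R_t=u^\top(S_t-M_t)u\ge0,$$
$$L_t=\log(d+t),\qquad \ell_t=r+L_t,\qquad d_t=d+L_t,\qquad \phi_t=\sqrt{d_t/t}.$$
For $t\ge s\ge d$ we have $d_t\le d_s(1+\log(t/s))$. Hence $\phi_t\le\phi_s$ and $\sum_{t\ge s}\phi_t/t\le C\phi_s$.

We use two standard tail bounds.

- **(F1)** For $m\ge j$, all singular values of an $m\times j$ standard Gaussian matrix lie within $\sqrt j+s$ of $\sqrt m$, with probability at least $1-2\exp(-s^2/2)$ (Davidson & Szarek, 2001).
- **(F2)** If martingale differences satisfy $\mathbb E_{s-1}\exp(zY_s)\le\exp(Cz^2)$ for $|z|\le c$, then $|\sum_{s\le t}Y_s|\le C(\sqrt{tL}+L)$ with probability at least $1-2\exp(-L)$ (Bernstein's inequality).

Consider the step from $t\ge r$ to $t+1$, and drop the time index on $q$ and $e$. Write $M_t=UDU^\top$ with $U^\top U=I_r$ and $D=\mathrm{diag}(\lambda_1>\dots>\lambda_r>0)$. For $x=x_{t+1}$, define
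$$a=U^\top x,\quad y=x-Ua,\quad\rho=\|y\|,\quad p=U^\top u,\quad\zeta=u^\top y.$$
Then $\|p\|^2=q$. Almost surely, $\rho$ and all $a_i$ are nonzero. The nonzero eigenvalues of $M_t+xx^\top$ are then the roots of the secular equation (Golub, 1973)
$$1+\sum_{i=1}^r\frac{a_i^2}{\lambda_i-z}=\frac{\rho^2}{z}.\tag{2}$$
They interlace as $\mu_1>\lambda_1>\dots>\mu_r>\lambda_r>\delta>0$. In particular, the retained eigenvalues stay distinct, by induction. Put
$$k=(D-\delta I)^{-1}a,\qquad N_1=1+a^\top k=\rho^2/\delta,\qquad N=1+k^\top Dk=N_1+\delta\|k\|^2 .$$
Thus $1\le N_1\le N$ and $\delta\le\rho^2$.

**Lemma 1 (One truncation).** We have
$$\Delta q=\frac{2\zeta\,p^\top k}{N}-\frac{\delta(p^\top k)^2}{N}+\frac{\zeta^2\|k\|^2}{N_1N},\qquad \Delta R=\frac{(\zeta-\delta p^\top k)^2}{N}.\tag{3}$$
For any $\alpha>0$, the difference $\mu_i-\lambda_i(D+\alpha aa^\top)$ has the sign of $1/\alpha-(1-\rho^2/\mu_i)$.

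*Proof.* Since $\rho^2-\delta a^\top k=\delta$ and $Dk-a=\delta k$,
$$(M_t+xx^\top)(y-\delta Uk)=-\delta UDk+\delta x=\delta(y-\delta Uk).$$
Also $\|y-\delta Uk\|^2=\delta N$. The discarded unit vector is therefore $v=(y-\delta Uk)/\sqrt{\delta N}$. Now (3) follows from $P_{t+1}=P_t+yy^\top/\rho^2-vv^\top$ and $\Delta R=\delta(u^\top v)^2$.

The function $\sum_ja_j^2/(\lambda_j-z)$ increases on $(\lambda_i,\lambda_{i-1})$, where $\lambda_0=\infty$. On this interval it equals $\rho^2/\mu_i-1$ at $\mu_i$, and $-1/\alpha$ at $\lambda_i(D+\alpha aa^\top)$. This proves the last claim. ∎

Let $\mathcal A$ be generated by $\mathcal F_t$, $|a_1|,\dots,|a_r|$, $|\zeta|$ and $\rho$. By (2), the quantities $\delta$, $N_1$ and $N$ are $\mathcal A$-measurable.

**Lemma 2 (Sign correlation).** Let $z_0=\zeta$ and $z_i=p_ia_i$. Then $\mathbb E[z_iz_j\mid\mathcal A]\ge0$ for all $0\le i,j\le r$.

*Proof.* The case $i=j$ is clear. Write $x=g+\sqrt\theta\,\xi u$ with independent standard Gaussians $g\in\mathbb R^d$ and $\xi\in\mathbb R$. Condition on $\mathcal F_t$ and $\xi$.

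The variables $a_1,\dots,a_r,\zeta$ and the component $y'$ of $y$ orthogonal to $(I-P_t)u$ are now independent. Each $z_i$ is Gaussian, and its mean is a nonnegative multiple of $\xi$. Condition further on $y'$ and on all the absolute values. The $z_i$ remain independent, and each conditional mean is zero or has the sign of $\xi$. Products of two such means are nonnegative, and the tower property completes the proof. ∎

Define the event $G_{t+1}\in\mathcal A$ by
$$\|a\|^2\le C\ell_t,\qquad\zeta^2\le CeL_t,\qquad|\rho^2-d|\le C(\sqrt{d\ell_t}+\ell_t).$$
By (F1), we can choose $C$ so that its conditional failure probability is at most $(d+t)^{-20}$. On this event, $\delta\le Cd_t$. Write $\tilde{\mathbb E}_tY=\mathbb E_t[Y\mathbf 1_{G_{t+1}}]$.

**Lemma 3 (Overlap increments).** Suppose that on $G_{t+1}$,
$$1\le g_i\le\lambda_i-\delta\le g_+,\qquad N\le\bar N,\qquad\delta\ge\delta_-\ge0,$$
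where the bounds are $\mathcal F_t$-measurable. Let $g_-=\min_ig_i$. Then
$$\tilde{\mathbb E}_t\Delta q\le2\theta e\sum_i\frac{p_i^2}{g_i}-\frac{\delta_-q}{2\bar Ng_+^2}+\frac{Cr}{g_-^2},\tag{4}$$
$$\tilde{\mathbb E}_t\Delta q\ge\frac{2\theta qe}{\bar Ng_+}-\frac{Cd_tq}{g_-^2}+\frac{re}{2\bar N^2g_+^2}-(d+t)^{-9},\tag{5}$$
$$\tilde{\mathbb E}_t(\Delta q)^2\le C\Big(\frac{rqe}{g_-^2}+\frac{d_t^3q^2+r^2e^2}{g_-^4}\Big),\qquad\tilde{\mathbb E}_t\Delta R\le C\Big(e+\frac{d_t^2}{g_-^2}\Big).\tag{6}$$
Moreover, on $G_{t+1}$,
$$-C\Big(\frac{\sqrt{qe\ell_tL_t}}{g_-}+\frac{qd_t\ell_t}{g_-^2}\Big)\le\Delta q\le C\Big(\frac{\sqrt{qe\ell_tL_t}}{g_-}+\frac{e\ell_tL_t}{g_-^2}\Big).\tag{7}$$

*Proof.* Gaussian moment formulas give
$$\mathbb E_tz_0z_i=\theta ep_i^2,\qquad\mathbb E_t(p^\top a)^2=q+\theta q^2,\qquad\mathbb E_t\zeta^2=e+\theta e^2,$$
$$re\le\mathbb E_t\zeta^2\|a\|^2\le Cre,\qquad\mathbb E_t\zeta^4\|a\|^4\le Cr^2e^2.$$
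Applying Cauchy–Schwarz on the complement of $G_{t+1}$ yields
$$\tilde{\mathbb E}_t\,\zeta p^\top a\ge\theta qe-C(d+t)^{-10},\qquad\tilde{\mathbb E}_t(p^\top a)^2\ge q/2,\qquad\tilde{\mathbb E}_t\,\zeta^2\|a\|^2\ge re/2 .$$
The first two terms of $\Delta q$ in (3) are
$$\sum_{i\ge1}\frac{2z_0z_i}{N(\lambda_i-\delta)}\qquad\text{and}\qquad-\sum_{i,j\ge1}\frac{\delta z_iz_j}{N(\lambda_i-\delta)(\lambda_j-\delta)}.$$
Their coefficients are $\mathcal A$-measurable. By Lemma 2, each coefficient may be replaced under $\tilde{\mathbb E}_t$ by its upper or lower bound. In upper bounds on these sums, the indicator may then be dropped. The third term of $\Delta q$ lies between $\zeta^2\|a\|^2/(\bar Ng_+)^2$ and $\zeta^2\|a\|^2/g_-^2$. This proves (4) and (5).

The same argument gives $\tilde{\mathbb E}_t(p^\top k)^2\le Cq/g_-^2$, and hence the bound on $\Delta R$. Next, (7) follows from $(p^\top k)^2\le q\|a\|^2/g_-^2$ and the definition of $G_{t+1}$.

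For the second moment, the first and third terms of $\Delta q$ are handled by the Gaussian moments above. The magnitude of the second term is at most $Cqd_t^2/g_-^2$, and its truncated mean is at most $Cqd_t/g_-^2$. The product of these bounds its second moment. ∎

**Lemma 4 (Retained spectrum).** There are constants $C_0,C_1\ge1$ and a stopping time $\sigma$ with $\mathbb P(\sigma<\infty)\le1/d$ that satisfy the following. Put $\ell=r+\log d$, $t_0=\lceil C_0d\rceil$ and $t_1=\lceil C_1\ell\rceil$. For $r<t<\sigma$, the event $G_t$ holds, and:

(a) If $t\ge t_0$, then $\|S_t/t-\Sigma\|\le C\phi_t$ and
$$t(1-C\phi_t)\le\lambda_r\le\lambda_1\le t(1+\theta\bar q_t+C\phi_t).$$
Lemma 3 applies with $g_i=(1-C\phi_t)\lambda_i\ge t/2$, $g_+=\lambda_1$, $\bar N=1+C\phi_t$ and $\delta_-=0$.

(b) If $t_1\le d$ and $t_1\le t<t_0$, Lemma 3 applies with $g_i=c\sqrt{dt}$, $g_+=C\sqrt{dt}$, $\bar N=C$ and $\delta_-=cd$.

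*Proof.* We first build a comparison walk. Fix $m\ge r$ and deterministic weights $\alpha_s>0$. For an orthonormal basis $O_s$ of the range of $M_s$, let $H_s=O_s^\top M_sO_s$ and $b_s=O_s^\top x_{s+1}$. Choose $O_{s+1}$ recursively so that $H_{s+1}$ and $H_s+\alpha_sb_sb_s^\top$ have the same ordered eigenvectors. These bases are adapted.

If $1-\rho^2/\mu_i\le1/\alpha_s$ for all $i$ at all steps $m\le s<t$, then Lemma 1 gives
$$H_t\succeq H_m+\sum_{s=m}^{t-1}\alpha_sb_sb_s^\top.\tag{8}$$
Reversing the hypothesis reverses (8). Given $\mathcal F_s$, the vector $b_s$ is a centered Gaussian with covariance between $I$ and $(1+\theta q_s)I$. Apply (F2) on a $1/4$-net of the unit sphere of $\mathbb R^r$, of size at most $9^r$. With probability at least $1-(d+t)^{-5}$,
$$\Big\|\sum_{s=m}^{t-1}\alpha_s\big(b_sb_s^\top-\mathbb E_sb_sb_s^\top\big)\Big\|\le C\max_s\alpha_s\,\big(\sqrt{t\ell_t}+\ell_t\big).\tag{9}$$
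For each $t$, we use (9) and (F1) a bounded number of times, each with failure probability at most $(d+t)^{-5}$. Let $\sigma$ be the first $t$ at which one of these bounds, or $G_t$, fails. A union bound gives $\mathbb P(\sigma<\infty)\le1/d$.

(a) For all $t\ge d$, the bound on $S_t$ follows from (F1). The lower bound on $\lambda_r$ follows from (8) and (9) with $m=r$ and $\alpha_s=1$.

Consequently, for a large constant $C'$ and $s\ge m:=\lceil C'd\rceil$, every $\mu_i$ at step $s$ is at least $s/2$. So $1-\rho^2/\mu_i\ge1/\alpha_s$ with $\alpha_s=1+C\phi_s^2\le2$. The reverse of (8) gives
$$\lambda_1(M_t)\le\|S_m\|+\sum_{s=m}^{t-1}\alpha_s(1+\theta q_s)+Ct\phi_t\le t(1+\theta\bar q_t+C\phi_t).$$
Here we used $\|S_m\|\le Cd$ and $\sum_{s\le t}\phi_s\le2t\phi_t$. On $G_{t+1}$ we have $\delta\le Ct\phi_t^2$. For $C_0$ large, this gives the stated $g_i$, and then $N\le1+C\ell_t/t$.

(b) In this range $\ell_t\le2\ell$. The Gram matrix of the first $t$ samples is $Y^\top Y+\theta Y^\top uu^\top Y$, with $Y$ a standard Gaussian matrix. Hence (F1) gives
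$$\lambda_r(M_r)\ge d-C\sqrt{d\ell},\qquad\|S_t\|\le d+C\sqrt{dt}.$$
At all steps before $t$ we have $\mu_i\le\|S_t\|$ and $\rho^2\ge d-C\sqrt{d\ell}$. Therefore $1-\rho^2/\mu_i\le C\sqrt{t/d}$. Apply (8) and (9) with $m=r$ and $\alpha_s=c\sqrt{d/t}$ to get
$$\lambda_r(M_t)\ge d-C\sqrt{d\ell}+c\sqrt{d/t}\,\big(t-r-C\sqrt{t\ell}\big).$$
For $C_1$ large, it follows that on $G_{t+1}$ we have $\rho^2\ge d/2$ and $\lambda_r-\delta\ge\lambda_r-\rho^2\ge c\sqrt{dt}$. Then $N\le1+C\ell/t\le C$ and $N_1\le1+C\ell/\sqrt{dt}$. Finally,
$$\delta=\rho^2/N_1\ge\max\{cd,\ d-C\sqrt{dt}\},$$
which gives $\lambda_1-\delta\le C\sqrt{dt}$. ∎

For $t_0\le t<\sigma$, Lemmas 3 and 4 give
$$\tilde{\mathbb E}_t\Delta q\le2\theta(1+C\phi_t)\,e\,p^\top D^{-1}p+\frac{Cr}{t^2}\le\frac{2\theta(1+C\phi_t)q}{t}+\frac{Cr}{t^2},\tag{10}$$
$$\tilde{\mathbb E}_t\Delta q\ge\frac{2\theta qe}{(1+\theta\bar q_t+C\phi_t)t}-\frac{Cd_tq}{t^2}+\frac{cre}{t^2}-t^{-9}.\tag{11}$$

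The next lemma quantifies escape from small overlap, in the spirit of Pemantle (1990).

**Lemma 5 (Escape potential).** Let $t\ge d$, and let $h_t=t$ or $h_t=\sqrt{dt}$. Suppose that Lemma 3 applies with $g_-\ge h_t/15$, that $d_t/h_t$ is below a sufficiently small constant, and that
$$\tilde{\mathbb E}_t\Delta q\ge\beta q/h_t+\nu r/h_t^2$$
for $\mathcal F_t$-measurable $\beta,\nu\ge0$. For $\kappa\ge1$, let $\omega_t=\kappa r/(h_tq_t+\kappa r)$. Then $\tilde{\mathbb E}_t\,\omega_{t+1}\le\omega_t\exp(-\Gamma_t/h_t)$, where
$$\Gamma_t=\Big(\Delta h+\beta-\frac{C\omega_t}{\kappa}\Big)(1-\omega_t)+\frac{\nu\omega_t}{\kappa}-\frac{Cd_t}{h_t}.$$

*Proof.* Let $Z_t=h_tq_t+\kappa r$ and $z=\Delta Z/Z_t$. Then $\Delta Z=h_{t+1}\Delta q+q\Delta h$, with $0\le\Delta h\le1$. We have $q/Z_t=(1-\omega_t)/h_t$ and $r/Z_t=\omega_t/\kappa$. The hypothesis and (6) therefore give
$$h_t\tilde{\mathbb E}_tz\ge(\Delta h+\beta)(1-\omega_t)+\frac{\nu\omega_t}{\kappa}-(d+t)^{-20},\qquad h_t\tilde{\mathbb E}_tz^2\le\frac{C\omega_t(1-\omega_t)}{\kappa}+\frac{Cd_t}{h_t}.$$
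Since $Z_t\ge\max\{h_tq,\sqrt{h_tqr}\}$, the bound (7) shows that on $G_{t+1}$,
$$-z\le C\big(L_t/\sqrt{h_t}+d_t^2/h_t^2\big)\le1/2.$$
Now use $\omega_{t+1}/\omega_t=1/(1+z)\le1-z+2z^2$. ∎

### A.2 Noise lock-in

*Proof of Theorem 1.* If $t_1>d$, then $r\ge cd$ and the claim is trivial. So assume $t_1\le d$.

The range of $M_t$ lies in the span of the samples. For $t\le d$, this span is the image under $\Sigma^{1/2}$ of a uniformly random $t$-dimensional subspace. Applying $\Sigma^{1/2}$ multiplies the squared cosine of any vector with $u$ by at most $1+\theta$. Thus $\mathbb Eq_t\le(1+\theta)t/d\le C\ell/d$ for $t\le t_1$.

Let $m_t=\mathbb E[q_t\mathbf 1_{\sigma>t}]$, so that $\mathbb Eq_t\le m_t+1/d$. We have
$$q_{t+1}\mathbf 1_{\sigma>t+1}\le\mathbf 1_{\sigma>t}\big(q_t+\Delta q\,\mathbf 1_{G_{t+1}}\big).$$
For $t_1\le t<t_0$, inequality (4) and Lemma 4(b) give, with $c\le1$,
$$m_{t+1}\le\Big(1+\frac C{\sqrt{dt}}-\frac ct\Big)m_t+\frac{Cr}{dt}.$$
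Since $\sum_{t<t_0}(dt)^{-1/2}\le C$, unrolling yields
$$m_t\le C\Big(\frac{t_1}t\Big)^c\frac\ell d+\frac{Cr}d\sum_{s\le t}\frac1s\Big(\frac st\Big)^c\le C\Big(\frac{t_1}t\Big)^c\frac\ell d+\frac{Cr}d\qquad(t_1\le t\le t_0).$$
This proves the claim for $n<d$. Considering $r\ge\log d$ and $r<\log d$ separately shows that $(\ell/d)^{1+c}\le Cr/d$. Hence $m_t\le Cr/d$ for $d\le t\le t_0$.

For $t\ge t_0$, inequality (10) gives
$$m_{t+1}\le\Big(1+\frac{2\theta(1+C\phi_t)}t\Big)m_t+\frac{Cr}{t^2}.\tag{12}$$
Because $\sum_{t\ge t_0}\phi_t/t\le C$, we conclude that
$$m_n\le C(n/t_0)^{2\theta}(m_{t_0}+r/t_0)\le C(r/d)(n/d)^{2\theta}.\qquad∎$$

### A.3 Recovery at the threshold

*Proof of Theorem 2.* Fix $\eta\in(0,1/4)$. Let $T=\lceil K_0d\rceil\ge t_0$, where $K_0$ is so large that $\phi_T$ is a small multiple of $\eta$. Let $\tau$ be the first $t\ge T$ with $e_t\le\eta$, and put $\bar\tau=\tau\wedge\sigma$.

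**Step 1: the overlap reaches $1-\eta$.** For $T\le t<\bar\tau$, inequality (11) gives
$$\tilde{\mathbb E}_t\Delta q\ge\frac{\beta_tq_t}t+\frac{c\eta r}{t^2},\qquad\beta_t:=\frac{2\theta(1-q_t)}{1+\theta\bar q_t}-C\phi_t\ge c\eta.\tag{13}$$
Apply Lemma 5 with $h_t=t$ and a large constant $\kappa=\kappa(\theta)$. Then
$$\Gamma_t\ge c\eta\qquad\text{and}\qquad\Gamma_t\ge1+2\theta-C(\omega_t+q_t+\bar q_t+\phi_t).\tag{14}$$
The process
$$X_t=\mathbf 1_{\bar\tau>t}\,\omega_t\exp\Big(\sum_{s=T}^{t-1}\Gamma_s/s\Big)$$
is a nonnegative supermartingale with $X_T\le1$. We claim that
$$W:=\sum_{T\le t<\bar\tau}\frac{\omega_t+q_t+\bar q_t+\phi_t}t\qquad\text{satisfies}\qquad\mathbb EW\le C/\eta .$$
The four contributions are bounded as follows.

- The first bound in (14) gives $\mathbb E[\omega_t\mathbf 1_{\bar\tau>t}]\le(T/t)^{c\eta}$.
- The sum $\sum_{T\le t<\bar\tau\wedge n}\Delta q\,\mathbf 1_{G_{t+1}}$ is at most $1$. Indeed, it telescopes, because only its last indicator can vanish. By (13), $\mathbb E\sum_{T\le t<\bar\tau}q_t/t\le C/\eta$.
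- Exchanging sums gives $\sum_{T\le t<\bar\tau}\bar q_t/t\le2+\sum_{T\le t<\bar\tau}q_t/t$.
- The terms $\phi_t/t$ sum to at most $C$.

For $n\ge T$ we have $\omega_n\ge r/(2n)$. On the event $\{\bar\tau>n,\ W\le w\}$, the second bound in (14) therefore gives
$$X_n\ge\frac r{2n}\Big(\frac nT\Big)^{1+2\theta}\exp(-Cw).$$
By Markov's inequality,
$$\mathbb P(\bar\tau>n)\le\frac C{\eta w}+2\exp(Cw)\Big(\frac Td\Big)^{1+2\theta}\Big(\frac{n_*}n\Big)^{2\theta}.$$
Choosing first $w$ and then $K_1\ge2K_0$ large, we obtain
$$\mathbb P(\tau\le K_1n_*,\ \sigma=\infty)\ge1-\eta.\tag{15}$$

**Step 2: the leading eigenvector is accurate.** We have
$$u^\top S_nu-R_n=u^\top M_nu\le\hat u_n^\top M_n\hat u_n\le\hat u_n^\top S_n\hat u_n .$$
The matrix $uu^\top-\hat u_n\hat u_n^\top$ has nuclear norm $2\sqrt{\mathrm{err}_n}$, and its inner product with $\Sigma$ is $\theta\,\mathrm{err}_n$. For $t_0\le n<\sigma$, it follows that $\theta\,\mathrm{err}_n\le R_n/n+C\phi_n\sqrt{\mathrm{err}_n}$. Hence
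$$\mathrm{err}_n\le C\big(R_n/n+\phi_n^2\big).\tag{16}$$

Condition on $\mathcal F_\tau$, on the event $\{\tau<\sigma\}$. By (11), $\tilde{\mathbb E}_t\Delta e\le Cd_t/t^2$. So for $t\ge\tau$,
$$\mathbb E[e_t\mathbf 1_{\sigma>t}\mid\mathcal F_\tau]\le\eta+C\phi_T^2\le2\eta .$$
Also $R_\tau\le u^\top S_\tau u\le C\tau$. Summing the bound on $\Delta R$ in (6) gives $\mathbb E[R_n\mathbf 1_{\sigma>n}\mid\mathcal F_\tau]\le C(\tau+\eta n)$ for $n\ge\tau$.

By (15) and (16), $\mathbb E\,\mathrm{err}_n\le C\eta$ for all $n\ge K_1n_*/\eta$. Taking $\eta$ small completes the proof. ∎

### A.4 Exact rate after recovery

*Proof of Theorem 3.* Fix a large $A$ and use the notation of A.3 with $\eta=1/A$. Take $K_0$ so large that $A^2\phi_T^2$ is also small.

**Step 1: the hitting time has order $n_*$.** Recursion (12) also holds for $\mathbb E[q_{t\wedge\tau}\mathbf 1_{\sigma>t\wedge\tau}]$, because the right side of (10) is nonnegative. Since $q_\tau\ge1/2$,
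$$\mathbb P(\tau\le n,\ \tau<\sigma)\le C(n/n_*)^{2\theta}\qquad(n\ge T).$$
Choose $K_2$ large. Then take $K$ so large that $r\le d/K$ forces $n_*/K_2\ge T$. Together with (15), this shows that the event
$$\mathcal H=\{\tau<\sigma,\ n_*/K_2<\tau\le K_1n_*\}\in\mathcal F_\tau$$
has probability at least $1-2\eta$. On $\mathcal H$ we have $e_{\tau-1}>\eta$, so (7) gives $\eta/2\le e_\tau\le\eta$. From now on we work on $\mathcal H$, and expectations are conditional on $\mathcal F_\tau$.

**Step 2: a nearly conserved quantity.** Put $\psi_t=\log e_t+\gamma\sum_{s=1}^{t-1}1/s$. Let $\tau'$ be the first $t>\tau$ at which $t=\sigma$ or $|\psi_t-\psi_\tau|>\log A$. For $\tau\le t<\tau'$,
$$cA^{-2}(\tau/t)^\gamma\le e_t\le C(\tau/t)^\gamma.\tag{17}$$
Set $\chi_t=d_t/(te_t)$. Since $\gamma<1$, both $\sup\chi_t$ and $\sum\chi_t/t$ over this range are at most $CA^2\phi_\tau^2$, which is small. Summing the bound on $\Delta R$ in (6) and using (17) gives
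$$\mathbb E[R_t\mathbf 1_{t<\tau'}]\le Ct(\tau/t)^\gamma.\tag{18}$$

Let $\bar\lambda=t(1+\theta+C\phi_t)\ge\lambda_1$. We use the identity $1/\lambda_i=1/\bar\lambda+(\bar\lambda-\lambda_i)/(\bar\lambda\lambda_i)$ together with $p^\top Dp=u^\top S_tu-R_t$. These give
$$p^\top D^{-1}p\le\frac1{(1+\theta)t}+\frac Ct\Big(\phi_t+\frac{R_t}t\Big).$$
Insert this in the first inequality of (10), and use $\bar q_t\le1$ in (11). For $\tau\le t<\tau'$ we obtain
$$\Big|\frac{\tilde{\mathbb E}_t\Delta q}{e_t}-\frac\gamma t\Big|\le\frac Ct\Big(e_t+\phi_t+\chi_t+\frac{R_t}t\Big).\tag{19}$$
By (6), $\tilde{\mathbb E}_t(\Delta q/e_t)^2\le C\chi_t/t$. By (7), $|\Delta q|/e_t\le1/2$ on $G_{t+1}$. Now $\Delta\psi=\log(1-\Delta q/e_t)+\gamma/t$. Hence $|\tilde{\mathbb E}_t\Delta\psi|$ obeys the bound in (19), and $\tilde{\mathbb E}_t(\Delta\psi)^2\le C\chi_t/t$.

**Step 3: the bounds persist.** Split $\sum_{\tau\le t<n\wedge\tau'}\Delta\psi\,\mathbf 1_{G_{t+1}}$ into its predictable part and a martingale. By (17)–(19), the predictable part has expected total variation at most $C$. The martingale has second moment at most $C$. Neither constant depends on $A$.

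By Doob's inequality, the supremum over $n$ of the absolute value of this sum has expectation at most $C$. That supremum exceeds $\log A$ whenever $\tau'<\infty=\sigma$. Removing the conditioning,
$$\mathbb P(\mathcal H,\ \tau'=\infty)\ge1-2/A-C/\log A-1/d.$$
On this event, (17) gives the lower bound of the theorem for $n\ge K_1n_*$.

For the upper bound, note that $\phi_n^2\le C(\tau/n)^\gamma$. By (16), (18) and Markov's inequality, $\mathrm{err}_n\le CA(\tau/n)^\gamma$ outside a further event of probability at most $1/A$. Taking $A$ large completes the proof. ∎

### A.5 Recovery with rotation averaging

*Proof of Theorem 4.* From a given state, update (1) retains the same direction as iSVD. So the statements about $q$ in Lemmas 1–3 and 5 still apply. Let $\Lambda_t$ be the nonzero eigenvalue of $M_t$, let $h_t=\sqrt{dt}$, and write $a_j$ for the scalar $a$ at step $j\to j+1$. Equation (2) and the trace identity give
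$$\Delta\Lambda=a^2\Big(1+\frac{\rho^2}{\mu-\rho^2}\Big)-\frac\delta{d-1},\qquad\delta=\rho^2-\frac{a^2\rho^2}{\mu-\rho^2},\qquad\mu>\rho^2.\tag{20}$$
By (F1) and (F2), with probability $1-o(1)$ the following hold for all $1\le s<t\le d^{5/4}$: the bound $\|x_1\|^2\le2d$, the event $G_t$, and
$$\Big|\sum_{j=s}^{t-1}(a_j^2-1-\theta q_j)\Big|\le d^{2/3}.\tag{21}$$
Redefine $\sigma$ as the first time at which one of these fails or $t>d^{5/4}$. Before $\sigma$, we have $\delta/(d-1)\le1+d^{-1/3}$.

**Step 1: the eigenvalue.** We claim that for $d\le t<\sigma$,
$$d+h_t/3\le\Lambda_t\le C\Big(h_t+\sum_{j<t}q_j\Big).\tag{22}$$
Fix $t$ and write $h=h_t$. At any step with $\Lambda_{j+1}\le d+h/2$, equation (20) gives
$$\Delta\Lambda\ge(1+1.9\,d/h)a_j^2-1-d^{-1/3}.$$
By (21), a run of $m$ such steps raises $\Lambda$ by at least $1.8\,md/h-3d^{2/3}$. If all steps before $t$ were of this kind, we would get $\Lambda_t\ge1.7h>d+h/2$, a contradiction. So there is a last $s\le t$ with $\Lambda_s>d+h/2$. Summing from $s$ gives $\Lambda_t\ge d+h/2-3d^{2/3}$, which proves the lower bound.

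At any step with $\Lambda_j>d+h$, equation (20) gives $\delta\ge\rho^2-2a_j^2$ and
$$\Delta\Lambda\le(1+2d/h)a_j^2-1+d^{-1/3}.$$
Also $\Lambda_1\le d+h$, and no step raises $\Lambda$ by more than $2d$. Summing with (21) from the last time at which $\Lambda\le d+h$ proves the upper bound.

**Step 2: the overlap reaches $1-\eta$.** Fix $\eta\in(0,1/4)$ and let $T=\lceil d\sqrt{\log d}\rceil$. Define $\tau$ and $\bar\tau$ as in A.3. By (22), Lemma 3 applies for $T\le t<\sigma$ with $g_-=\Lambda_t/5$, $g_+=\Lambda_t$ and $\bar N=2$. In this range $d/\Lambda_t=o(1)$ and $\Lambda_t\le Ct$. So for $T\le t<\bar\tau$, inequality (5) gives
$$\tilde{\mathbb E}_t\Delta q\ge c\eta\,q_t/\Lambda_t+c\eta/\Lambda_t^2.\tag{23}$$
Let $W_t=\sum_{T\le s<t\wedge\bar\tau}q_s/\Lambda_s$. The telescoping argument of A.3 gives $\mathbb EW_\infty\le C/\eta$. Choose $w$ with $\mathbb P(W_\infty>w)\le\eta$.

Let $n_0=\lceil Kd\log^2d\rceil$, and consider $n_0/2\le t<\bar\tau$. Then $h_t\ge T$. By (22), $\Lambda_s\le C(h_t+\sum_{T\le j<s}q_j)$ for $T\le s\le t$. Therefore
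$$W_t\ge c\log\Big(1+\frac1{h_t}\sum_{T\le j<t}q_j\Big).$$
So $W_t\le w$ implies $\Lambda_t\le C\exp(Cw)h_t$. In that case (23) verifies the hypothesis of Lemma 5 with $\beta=\nu=c\eta\exp(-Cw)$. For large $\kappa$ and $d$, we get $\Gamma_t\ge c'>0$, where $c'$ depends only on $\theta$ and $\eta$.

Iterate Lemma 5 from $\lceil n_0/2\rceil$ to $n_0$ on the decreasing events $\{t<\bar\tau,\ W_t\le w\}$. Since $\omega_{n_0}\ge d^{-2}$,
$$\mathbb P(\bar\tau>n_0,\ W_{n_0}\le w)\le d^2\exp\big(-c'\sqrt{n_0/d}\,/3\big)\le1/d$$
for $K$ large. Thus $\tau\le n_0<\sigma$ with probability at least $1-\eta-o(1)$.

**Step 3: the overlap stays large.** Let $\tau''$ be the first time after $\tau$ with $q_t<1/2$. For $\tau\le t<\tau''\wedge\sigma$, equations (20) and (21) give
$$\Lambda_t\ge\Lambda_\tau+\theta(t-\tau)/3-d^{2/3}.$$
By (5), $\tilde{\mathbb E}_t\Delta e\le Cd/\Lambda_t^2$. Over this range, these bounds sum to at most $Cd/\Lambda_\tau=o(1)$. Hence for $n_0\le n\le d^{5/4}$,
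$$\mathbb E\big[e_{n\wedge\tau''}\mathbf 1\{\tau\le n_0,\ \sigma>n\}\big]\le\eta+o(1).$$
Since $e_n\le2e_{n\wedge\tau''}$, we obtain $\mathbb Ee_n\le3\eta+o(1)$. At rank one, $e_n=\mathrm{err}_n$, so taking $\eta$ small completes the proof. ∎
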